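\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bits}[1]{\{0,1\}^{#1}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Samp}{\operatorname{Samp}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Quantum-proof extractors with short seeds of low entropy rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The seed of a randomness extractor is normally assumed to be uniform. Raz
showed that a short seed of min-entropy rate above $1/2$ is enough. We go
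below this threshold, for inputs of arbitrarily low entropy rate and in the
presence of quantum side information. As usual, the seed is public, and
independent of the input and the side information.

We give two polynomial-time transformations of any quantum-proof strong
extractor with input length $n$, error $\eps$ and a uniform seed of length
$d_0$. The first accepts seeds of any constant rate above $1/3$, and has seed
length $d=O(d_0+\log(n/\eps))$. The second accepts seeds of any positive
constant rate, and has $d=O(d_0+\log n\cdot\log(\eps^{-1}\log n))$. Both double
the error, and need the min-entropy of the input to exceed the output length by
$O(\log(d/\eps))$. In particular, nearly all the conditional min-entropy of a
source can be extracted with a seed of any constant rate, whose length is
within a constant factor of the uniform seed that Trevisan's extractor uses for
this task.
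\end{abstract}

\section{Introduction}

A strong extractor is a function $\Ext$ of an $n$-bit input $X$ and a much
shorter $d$-bit seed $Y$. Its output should look uniform to an observer who
knows $Y$ and holds side information $E$, provided that $X$ is hard to guess
from $E$:
\begin{equation}\label{eq:uniform}
 \Hmin(X|E)\ge k,\quad Y\text{ uniform}
 \quad\Longrightarrow\quad \Ext(X,Y)\text{ close to uniform given }YE .
\end{equation}
The extractor is \emph{quantum-proof} if this holds when $E$ is a quantum
system. This is the property needed for privacy amplification, and it does not
follow from its classical counterpart~\cite{GKKRW07}.

Criterion~\eqref{eq:uniform} asks for perfect randomness in order to produce
perfect randomness. A user whose input is imperfect will often have only an
imperfect seed as well. We would therefore like to replace it by
\begin{equation}\label{eq:weak}
 \Hmin(X|E)\ge k,\quad \Hmin(Y)\ge\delta d
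 \quad\Longrightarrow\quad \Ext(X,Y)\text{ close to uniform given }YE ,
\end{equation}
with an \emph{entropy rate} $\delta$ as small as possible. We want to keep a
short seed, a long output and a small error.

De, Portmann, Vidick and Renner~\cite{DPVR12} proved that Trevisan's
extractor~\cite{Tre01} satisfies~\eqref{eq:uniform}, and also
studied~\eqref{eq:weak}. To extract nearly all the entropy of the input, they
need a seed of length $d=O(\log^3n)$ and min-entropy $d-O(d^{1/3})$, so the rate
tends to $1$. With a logarithmic seed they reach a particular constant rate
between $1/2$ and $1$. Here we show that in the first setting every constant
rate suffices, and in the second every constant rate above $1/3$.

\subsection{Related results}

Raz~\cite{Raz05} showed that a classical extractor can be made to work with a
seed of any constant rate above $1/2$, at the cost of a constant factor in seed
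length. His two-source extractor also allows much weaker seeds, if instead the
\emph{input} has rate above $1/2$. Quantum-proof versions of this and other
two-source extractors are given in~\cite{CLW14,APS16}.

An extractor with a weak seed is a two-source extractor whose sources have very
different lengths. When both rates are below $1/2$, the known constructions are
of two kinds. Those of the first kind work with very little entropy but have
large error. The extractor of Chattopadhyay and Zuckerman~\cite{CZ19} needs
poly-logarithmic entropy and, in polynomial time, has inverse polynomial error.
That of Li~\cite{Li23} needs logarithmic entropy and has constant error.

Those of the second kind have small error, but both sources must have entropy
polynomial in the larger of the two lengths. This line starts with
Bourgain~\cite{Bou05}. Recently Li~\cite{Li26} reached every constant rate, and
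Doron and Goodman~\cite{DG26} reached entropy $n^{1-c}$ for some $c>0$. Both use
approximate duality over $\mathbb F_2$. These results do not apply to a seed of
poly-logarithmic length.

Two relaxations were also known: dispersers with a logarithmic seed of low
rate~\cite{BDT20}, and two-source condensers with small error~\cite{BCDT19}.

\subsection{Our contribution}

Let $\Ext_0$ be any explicit quantum-proof strong extractor with a uniform seed
of length $d_0$ and error $\eps$, and let $\delta>0$ be a constant. We turn
$\Ext_0$ into explicit quantum-proof strong extractors with the same output
length $m$ and error $2\eps$, which accept
\begin{itemize}
\item seeds of rate $1/3+\delta$ and length $d=O(d_0+\log(n/\eps))$
 (Theorem~\ref{thm:third});
\item seeds of rate $\delta$ and length
 $d=O(d_0+\log n\cdot\log(\eps^{-1}\log n))$ (Theorem~\ref{thm:any}).
\end{itemize}
The only new requirement on the input is $\Hmin(X|E)\ge m+O(\log(d/\eps))$. The
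running time is polynomial in $n$ and $d$, so the error may be negligible.
Table~\ref{tab} lists some consequences. Logarithmic seed length is optimal up
to a constant factor for $k\le n/2$, even if the seed is uniform~\cite{RT00}.

To our knowledge both results are new already for one output bit and no side
information. For inputs and seeds of rate below $1/2$, we know of no earlier
explicit extractor with a logarithmic seed and inverse polynomial error, or
with a poly-logarithmic seed and negligible error. We do not obtain optimal
length and arbitrary rate at the same time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 & Min-entropy & Output length & Seed length $d$ & Seed min-entropy\\\hline
\cite[Sec.~5.4]{DPVR12} & any $k$ & $k-O(\log n)$ & $O(\log^3n)$ & $d-O(d^{1/3})$\\
Cor.~\ref{cor:all} & any $k$ & $k-O(\log n)$ & $O(\log^3n)$ & $\delta d$\\\hline
\cite[Cor.~5.14]{DPVR12} & $n^\alpha$ & $\Omega(n^{\alpha-\gamma})$ & $O(\log n)$ & $\beta d$\\
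Cor.~\ref{cor:log} & $n^\alpha$ & $\Omega(n^{\alpha-\gamma})$ & $O(\log n)$ & $(1/3+\delta)d$\\
Cor.~\ref{cor:log} & $\alpha n$ & $(\alpha-\gamma)n$ & $O(\log n)$ & $(1/3+\delta)d$\\\hline
\end{tabular}
\caption{Quantum-proof strong extractors with weak seeds, shown for inverse
polynomial error. The constants $\delta>0$ and $0<\gamma<\alpha<1$ are
arbitrary, while $\beta>1/2$ is determined by the construction.}
\label{tab}
\end{table}

\subsection{Proof technique}

Suppose that we had a third independent string $z$, short and of constant
entropy rate. We could use $z$ to sample a few strings from the seed $y$, one
of which is a good seed for an ordinary extractor. From these and $x$ we could
get a uniform string $h$, and output the $h$-th bit of an encoding of $y$.
Sampling seeds from a weak source is a step of~\cite{CZ19}, and combining
several candidate seeds is a simple case of correlation breaking~\cite{Coh16}.

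It is not hard to compute a string $z=S(x,y)$ of constant entropy rate from the
two strings we have. But then $z$ depends on $x$, and may steer the output. So
we need the event $S(X,y)=z$ to be uncorrelated with the bit that $z$ selects.
We call a function with both properties a \emph{selector}.

Once the sampled strings are fixed, the output bits for different values of $y$
are nearly pairwise independent functions of $X$. Any fixed function of $X$ is
therefore correlated with only a few of them. If $S$ read fewer than $\delta d$
bits of $y$, a union bound would finish the proof. However, $S$ must read more
than $(1-\delta)d$ bits of $y$, or else it can be made constant. The two
demands meet at $\delta=1/2$. We have two ways around this.

The first selector reads two thirds of $y$, and processes each third
separately. A seed is then an edge in a bipartite graph with $2^{d/3}$ vertices
on each side. Any $2^{(1/3+\delta)d}$ edges contain many short cycles, and the
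Cauchy--Schwarz inequality along these cycles eliminates $S$. Cycles give a
similar factor of two in the cell-probe lower bounds of~\cite{KPI25}.

The second selector reads essentially all of $y$, but the event $S(x,y)=z$ is
close to a linear combination of functions which each read a small fraction of
$y$. Its basic component is a vote, which succeeds if a majority of the voters
all name exactly that majority. No minority can force the outcome. On the other
hand a successful vote can be checked by Grover search, so it has low
approximate degree. An input which points to its own certificate is the idea
behind cheat sheets~\cite{ABK16}, and agreement among a majority of good rows
is also used in~\cite{Li26}. We approximate many votes at once by a truncated
expansion, in the manner of Sherstov~\cite{She12}.

This yields a short output without side information. We use it to choose a seed
for $\Ext_0$, adapting Shaltiel's recycling argument~\cite{Sha08}. As
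in~\cite{DPVR12}, quantum side information is handled by the theorem of K\"onig
and Terhal~\cite{KT08} on one-bit extractors.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ext} defines
extractors and collects our tools. In Section~\ref{sec:generic} we build an
extractor from any selector. Section~\ref{sec:concrete} constructs the two
selectors and derives the main theorems, and Section~\ref{sec:outlook} lists
open problems. Two technical lemmas are proved in the appendix.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$, and $[q]=\{1,\dots,q\}$. We assume $n\ge4$ and
$0<\eps\le1/2$. The indicator of an event is $\one[\cdot]$, and $c\cdot r$ is
the inner product modulo $2$. The \emph{density} of $B\subseteq\bits\sigma$ is
$|B|/2^\sigma$. A function is \emph{explicit} if it can be computed in time
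polynomial in the length of its arguments. Constants, including those in running
times, may depend on $\delta$ and on other parameters declared constant. They
never depend on lengths or on $\eps$.

\subsection{Min-entropy}

We write a state which is classical on $X$ as
$\rho_{XE}=\sum_x\proj x\otimes\rho_x$, where $\tr\rho_x=\Pr[X=x]$. The
conditional min-entropy $\Hmin(X|E)$ is minus the logarithm of the best
probability of guessing $X$ by measuring $E$~\cite{KRS09}. If $O$ is a
classical $m$-bit string, one can guess $O$ at random, and so
\begin{equation}\label{eq:chain}
 \Hmin(X|OE)\ge\Hmin(X|E)-m .
\end{equation}
A \emph{$k$-source} is a classical random variable which takes no value with
probability above $2^{-k}$. Conditioning it on an event of probability at least
$2^{-b}$ gives a $(k-b)$-source. The trace norm is $\|\cdot\|_1$, and
$\rho_{U_m}$ is the fully mixed state on $m$ bits.

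\section{Extractors}\label{sec:ext}

\subsection{Weak seeds and side information}

\begin{deff}[\cite{DPVR12}]\label{def:ext}
A function $\Ext:\bits n\times\bits d\to\bits m$ is a \emph{quantum-proof
$(k,\eps)$-strong extractor for seeds of min-entropy $s$} if
\[
 \tfrac12\bigl\|\rho_{\Ext(X,Y)YE}-\rho_{U_m}\otimes\rho_Y\otimes\rho_E\bigr\|_1\le\eps
\]
whenever $\Hmin(X|E)\ge k$ and $Y$ is an $s$-source independent of $XE$. For
$s=d$ we speak of an extractor \emph{with uniform seed}.
\end{deff}

The left-hand side is the average, over $y$ drawn from $Y$, of the distance for
the fixed seed $y$. So it is enough to count the seeds for which this distance
is large. We state all our tools in this counting form, starting with the
result of K\"onig and Terhal, whose proof we repeat.

\begin{lem}[after \cite{KT08}]\label{lem:KT}
Let $f:\bits n\times\bits d\to\{\pm1\}$. Suppose that for every $k$-source $X$,
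at most $K$ seeds $y$ have $|\E f(X,y)|>\eta$. Then for every state with
$\Hmin(X|E)\ge k+\log(1/\eta)$, at most $K/\eta$ seeds $y$ have
$\|\sum_xf(x,y)\rho_x\|_1>2\sqrt\eta$.
\end{lem}

\begin{proof}
Let $\rho=\sum_x\rho_x$ and $\Delta_y=\sum_xf(x,y)\rho_x$. Let $X'$ be the
outcome of the measurement $\{\rho^{-1/2}\rho_{x'}\rho^{-1/2}\}_{x'}$ on $E$. By
H\"older's inequality,
\[
 \|\Delta_y\|_1^2\le\tr\bigl(\rho^{-1/2}\Delta_y\rho^{-1/2}\Delta_y\bigr)
 =\E\bigl[f(X,y)f(X',y)\bigr]\le\E_{X'}\bigl|\E[f(X,y)\mid X']\bigr| .
\]
By Markov's inequality, $X$ conditioned on $X'$ is a $k$-source except with
probability $\eta$. So the average of $\|\Delta_y\|_1^2$ over any set of more
than $K/\eta$ seeds is at most $3\eta$.
\end{proof}

\subsection{Classical building blocks}

\begin{lem}[\cite{Raz05}]\label{lem:raz}
There is a constant $c_0\ge10$ such that for $t\ge c_0(m+\log n)$ there is an
explicit $R:\bits n\times\bits t\to\bits m$ with the following property. For
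every $c_0(m+\log t)$-source $X$, all but at most $2^{0.7t}$ strings $r$ satisfy
\[
 \bigl|\Pr[R(X,r)=o]-2^{-m}\bigr|\le2^{-3m}\qquad\text{for all }o\in\bits m .
\]
We call the remaining strings \emph{exceptional for $X$}.
\end{lem}

This is Theorem~1 of~\cite{Raz05}, with a first source of length $t$ and
min-entropy $0.7t$, output length $2m$ and error $2^{-3m}$. We discard half of
the output. That extractor is strong, so it would fail on the uniform
distribution over more than $2^{0.7t}$ exceptional strings.

\begin{lem}[\cite{GUV09,Zuc97}]\label{lem:samp}
There is a constant $c_1\ge1$ such that for all $d\ge2$, $t\ge c_1\log d$ and
$\sigma$ there is an explicit $\Samp:\bits d\times\bits t\to\bits\sigma$ with
the following property. For every $e:\bits\sigma\to[0,1]$, all but at most
$2^{2\sigma}$ strings $y$ satisfy
\[
 \E_{v\in\bits t}\,e(\Samp(y,v))\le\E_{s\in\bits\sigma}\,e(s)+2^{-t/c_1}.
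\]
\end{lem}

Here $\Samp$ is the extractor of~\cite{GUV09} for min-entropy $2\sigma$ and error
$2^{-t/c_1}$. It would fail on the uniform distribution over more than
$2^{2\sigma}$ violating strings. If $2\sigma>d$ there is nothing to prove.

\begin{lem}[\cite{BKSSW10,Raz05,Zuc07}]\label{lem:cond}
For all constants $\alpha,\gamma\in(0,1)$ there is an integer $u$ such that for
all large $N$ there are explicit maps
$\Gamma_1,\dots,\Gamma_u:\bits N\to\bits{N'}$, $N/u\le N'\le N$, with the
following property. If $V_1,\dots,V_u\subseteq\bits{N'}$ have density at most
$2^{-\gamma N'}$, then at most $2^{\alpha N}$ strings $z$ have
$\Gamma_j(z)\in V_j$ for all $j$.
\end{lem}

These maps form a somewhere condenser. On any $\alpha N$-source their joint
output is $o(1)$-close to a mixture of distributions, in each of which some
$\Gamma_j$ has entropy rate $1-\gamma/2$. It therefore lies in
$V_1\times\dots\times V_u$ with probability $o(1)$, which gives the stated form.

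\begin{lem}[\cite{NN93,AGHP92}]\label{lem:bias}
For all $\tau,d$ and even $w$ there is a function
$G:\bits w\times\bits d\times[d]\to\{0,1\}$, computable in time polynomial in
$\tau,d,w$, such that for every set $J$ of between $1$ and $\tau$ pairs $(y,i)$,
\[
 \Bigl|\E_{h\in\bits w}(-1)^{\sum_{(y,i)\in J}G(h,y,i)}\Bigr|\le3\tau d\,2^{-w/2}.
\]
\end{lem}

The last tool extracts from $X$ given several candidate seeds, of which one is
good and the others are arbitrary. It is a basic correlation
breaker~\cite{Coh16}. We derive it from Lemma~\ref{lem:raz} in
Appendix~\ref{app:merge}.

\begin{lem}\label{lem:merge}
For every $u$ there is a constant $c$ such that for all $w\ge\log\log n$ there
are $\sigma\le c(w+\log n)$ and an explicit
$H:\bits n\times(\bits\sigma)^u\to\bits w$ with the following property. For
every $cw$-source $X$ there are sets $B_1,\dots,B_u\subseteq\bits\sigma$ of
density at most $2^{-w}$, such that $H(X,s_1,\dots,s_u)$ is $2^{-w}$-close to
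uniform whenever $s_j\notin B_j$ for some $j$.
\end{lem}

\section{Constructing extractors from selectors}\label{sec:generic}

\subsection{Description of the construction}

\begin{deff}[mask]
A family of functions $\xi_y:\bits n\to\{\pm1\}$, indexed by $y\in\bits d$, is a
\emph{$(\tau,\beta)$-mask} for a random variable $X$ if
$|\E\prod_{y\in J}\xi_y(X)|\le\beta$ for all sets $J$ with $1\le|J|\le\tau$.
\end{deff}

A mask remains a mask if some of its members are negated.

\begin{deff}[selector]\label{def:sel}
Let $a\ge2$ be an integer and $K\ge1$. A function
$S:\bits n\times\bits d\to\bits L$ is an \emph{$(a,K)$-selector} if the
following hold for every $aL$-source $X$.
\begin{enumerate}
\item[(S1)] For all but at most $K$ seeds $y$, the string $S(X,y)$ is an
 $(L/a)$-source.
\item[(S2)] For every $(a,2^{-aL})$-mask $\xi$ for $X$ and every $z\in\bits L$,
 all but at most $K$ seeds $y$ satisfy
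 \[
  \bigl|\E\bigl[\one[S(X,y)=z]\,\xi_y(X)\bigr]\bigr|\le2^{-2L}.
 \]
\end{enumerate}
\end{deff}

Increasing $a$ only weakens these requirements. In our applications $a$ is a
constant and $L=O(\log(d/\eps))$.

\begin{deff}[the extractor]\label{def:scheme}
Fix an $(a,K)$-selector $S$ with output length $L\le d$, a function
$\Ext_0:\bits n\times\bits{d_0}\to\bits m$, and an integer $p\le L$. Take
$\Gamma_1,\dots,\Gamma_u$ from Lemma~\ref{lem:cond} with $N=L$,
$\alpha=1/(2a)$ and $\gamma=1/(2c_1)$. Put $w=4aL$. Take $H$ and $\sigma$ from
Lemma~\ref{lem:merge}, and $G$ from Lemma~\ref{lem:bias} with $\tau=aL$. On
input $(x,y)$ compute
\begin{align*}
 z&=S(x,y),\\
 s_j&=\Samp(y,\Gamma_j(z))\in\bits\sigma\qquad(j\in[u]),\\
 h&=H(x,s_1,\dots,s_u),\\
 F(x,y)&=\bigl(G(h,y,1),\dots,G(h,y,p)\bigr),\\
 \Ext(x,y)&=\Ext_0\bigl(x,\Samp'(y,F(x,y))\bigr).
\end{align*}
Both samplers come from Lemma~\ref{lem:samp}, and $\Samp'$ outputs $d_0$ bits.
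\end{deff}

If $S$ and $\Ext_0$ are explicit and $d_0\le d$, then $\Ext$ is explicit.

\subsection{Analysis}

\subsubsection{Short output}

We first show that every parity of $F$ is a one-bit extractor with few bad
seeds.

\begin{prop}\label{prop:short}
For every $a$ there is a constant $C_1$ such that the following holds if
$C_1\log d\le L\le d$ and $d\ge\log n$. For every $C_1L$-source $X$ and every
nonzero $c\in\bits p$, all but at most $K2^{C_1(L+\log n)}$ seeds $y$ satisfy
\[
 \bigl|\E(-1)^{c\cdot F(X,y)}\bigr|\le2^{-L/C_1}.
\]
\end{prop}

\begin{proof}
The number $u$ depends only on $a$. For large $C_1$ we have
$N'\ge L/u\ge2c_1\log d$ and $w\ge\log\log n$, and Lemma~\ref{lem:merge} applies
to $X$. Let $B_1,\dots,B_u$ be the sets it provides. Call a tuple
$\mathbf s=(s_1,\dots,s_u)$ \emph{good} if $s_j\notin B_j$ for some $j$. Write
$\mathbf s(y,z)$ for the tuple computed from $y$ and $z$. For a good tuple
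$\mathbf s$, let
\[
 \xi^{\mathbf s}_y(x)=(-1)^{\sum_ic_iG(H(x,\mathbf s),y,i)} .
\]
A product of between $1$ and $a$ of these functions, for distinct $y$, involves
a nonempty set of at most $aL$ pairs $(y,i)$. Since $H(X,\mathbf s)$ is
$2^{-w}$-close to uniform, its expectation is at most
$3aLd\,2^{-w/2}+2^{1-w}\le2^{-aL}$ in absolute value. Hence $\xi^{\mathbf s}$ is
an $(a,2^{-aL})$-mask for $X$.

We discard three kinds of seeds $y$.
\begin{enumerate}
\item Those which violate (S1). There are at most $K$.
\item Those which violate (S2) for some $z$ and the mask $\xi^{\mathbf s}$ of
 some good $\mathbf s$. There are at most $K2^{L+u\sigma}$.
\item Those for which some set $V_j=\{v:\Samp(y,v)\in B_j\}$ has density above
 $2^{-w}+2^{-N'/c_1}$. By Lemma~\ref{lem:samp} there are at most $u2^{2\sigma}$.
\end{enumerate}
Since $\sigma=O(L+\log n)$, the total is within the stated bound.

Fix any other $y$. All $V_j$ have density at most $2^{-\gamma N'}$, so by
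Lemma~\ref{lem:cond} the tuple $\mathbf s(y,z)$ is good for all but
$2^{L/(2a)}$ values of $z$. By (S1), $S(X,y)$ takes one of the other values with
probability at most $2^{-L/(2a)}$. If $S(x,y)=z$ and $\mathbf s(y,z)$ is good,
then $(-1)^{c\cdot F(x,y)}=\xi_y^{\mathbf s(y,z)}(x)$. Summing (S2) over these
$z$ gives
\[
 \bigl|\E(-1)^{c\cdot F(X,y)}\bigr|\le2^{-L/(2a)}+2^L\cdot2^{-2L}\le2^{-L/C_1}.
 \qedhere
\]
\end{proof}

\subsubsection{Long output and quantum side information}

\begin{thm}\label{thm:generic}
For every $a$ there is a constant $C_2$ such that the following holds. Let $S$
be an $(a,K)$-selector with $C_2\log d\le L\le d$ and $d\ge\log n$. Let $\Ext_0$
be a quantum-proof $(k,\eps)$-strong extractor with uniform seed, and let
$p=\lfloor L/(4C_1)\rfloor$. Then the function $\Ext$ of
Definition~\ref{def:scheme} is a quantum-proof
\[
 \bigl(\max\{k,\,m+C_2L\},\ \eps+2^{-L/C_2}\bigr)\text{-strong extractor}
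\]
for seeds of min-entropy $\log K+C_2(L+\log n+d_0)$.
\end{thm}

\begin{proof}
Fix a state $\rho_{XE}$ with the stated min-entropy, and let $\eta=2^{-L/C_1}$.
For $v\in\bits{d_0}$ and $c\in\bits p$ define
\[
 \omega_v=\sum_x\proj{\Ext_0(x,v)}\otimes\rho_x,\qquad
 \Delta_{v,c,y}=\sum_x(-1)^{c\cdot F(x,y)}\proj{\Ext_0(x,v)}\otimes\rho_x .
\]
The function $e(v)=\frac12\|\omega_v-\rho_{U_m}\otimes\rho_E\|_1$ has average at
most $\eps$. For large $C_2$ we have $p\ge c_1\log d$. So by
Lemma~\ref{lem:samp}, all but $2^{2d_0}$ seeds $y$ satisfy
\begin{equation}\label{eq:avg}
 \E_{r\in\bits p}\,e(\Samp'(y,r))\le\eps+2^{-p/c_1}.
\end{equation}

For fixed $v$, regard $\Ext_0(X,v)$ as part of the side information.
By~\eqref{eq:chain}, $X$ still has conditional min-entropy at least
$C_2L\ge C_1L+\log(1/\eta)$. Apply Proposition~\ref{prop:short} and
Lemma~\ref{lem:KT}, and take a union bound over $v$ and $c$. We find that all
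but $2^{d_0+p}K2^{C_1(L+\log n)}/\eta$ seeds $y$ satisfy
\begin{equation}\label{eq:delta}
 \|\Delta_{v,c,y}\|_1\le2\sqrt\eta\qquad\text{for all $v$ and all }c\ne0 .
\end{equation}

Let $y$ satisfy~\eqref{eq:avg} and~\eqref{eq:delta}, and write
$v_r=\Samp'(y,r)$. We have $\one[F=r]=2^{-p}\sum_c(-1)^{c\cdot F+c\cdot r}$.
Hence the joint state of $\Ext(X,y)$ and $E$ is
\[
 \sum_{r,x}\one[F(x,y)=r]\,\proj{\Ext_0(x,v_r)}\otimes\rho_x
 =\E_r\,\omega_{v_r}+\E_r\sum_{c\ne0}(-1)^{c\cdot r}\Delta_{v_r,c,y}.
\]
Its trace distance from $\rho_{U_m}\otimes\rho_E$ is at most
$\eps+2^{-p/c_1}+2^p\sqrt\eta$, and $2^p\sqrt\eta\le2^{-L/(4C_1)}$. For large
$C_2$, a seed of the stated min-entropy violates~\eqref{eq:avg}
or~\eqref{eq:delta} with probability at most $2^{-L}$, and the three error terms
besides $\eps$ add up to at most $2^{-L/C_2}$.
\end{proof}

\begin{rem}\label{rem:classical}
The guarantee of $\Ext_0$ was used only for the given state $\rho_{XE}$. So the
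theorem also holds if $E$ is restricted to be classical, or empty, in both the
hypothesis and the conclusion.
\end{rem}

\section{Concrete constructions}\label{sec:concrete}

It remains to find selectors for which $K$ is small.

\subsection{Seed of optimal length}

We need the following lemma on dense bipartite graphs, which is proved in
Appendix~\ref{app:cycles}.

\begin{lem}\label{lem:cycles}
For every integer $j\ge2$ there is a constant $b_j$ such that the following
holds. Let $T$ be the edge set of a bipartite multigraph with at most $Q$
vertices on each side, where $|T|\ge QD$ and $D^{j-1}\ge Q^2$. Write $y_1,y_2$
for the left and right ends of an edge $y$. There is a distribution on sequences
$(e_1,\dots,e_{4j})$ of edges such that
\begin{enumerate}
\item[(i)] for all $\xi:T\to\{\pm1\}$ and all functions $f,g$ with values in
 $[-1,1]$,
 \[
  \bigl(\E_{y\in T}f(y_1)g(y_2)\xi(y)\bigr)^{4j}\le\E\prod_{i=1}^{4j}\xi(e_i);
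 \]
\item[(ii)] with probability at least $1-b_jD^{-1/2}$, some edge occurs an odd
 number of times.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:third}
For every $\delta\in(0,1/2)$ there are constants $a,C$ such that, whenever
$\ell\ge\log d$ and $d\ge C(\ell+\log n)$, there is an explicit
$(a,2^{(1/3+\delta)d})$-selector with $\ell\le L\le C\ell$.
\end{prop}

\begin{proof}
Split the seed as $y=(y_1,y_2,y_3)$, where $y_1$ and $y_2$ have
$N=\lfloor d/3\rfloor$ bits each. Take $\Gamma_1,\dots,\Gamma_u$ from
Lemma~\ref{lem:cond} with $\alpha=\delta$ and $\gamma=0.3$. Take $R$ from
Lemma~\ref{lem:raz} with seed length $N'$ and output length $\ell$, which is
possible for large $C$. Define
\[
 S_0(x,v)=\bigl(R(x,\Gamma_i(v))\bigr)_{i\in[u]},\qquad
 S(x,y)=\bigl(S_0(x,y_1),S_0(x,y_2)\bigr),
\]
so that $L=2u\ell$. Let $j=\lceil1/\delta\rceil+1$ and
$a\ge\max\{c_0,4u,9j\}$. Let $K=2^{(1/3+\delta)d}$, and let $X$ be an
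$aL$-source. Lemma~\ref{lem:raz} applies to $X$, because $\ell\ge\log d$.

\emph{Property (S1).} If one of the strings $\Gamma_i(y_1),\Gamma_i(y_2)$ is not
exceptional for $X$, then $S(X,y)$ has min-entropy at least $\ell-1\ge L/a$. By
Lemma~\ref{lem:cond}, this fails for at most $2^{2\delta N}2^{d-2N}\le K$ seeds.

\emph{Property (S2).} Suppose that it fails, for some $\xi$ and $z$, on a set
$T$ of more than $K$ seeds. After negating some $\xi_y$, we may assume that all
the violating expectations are positive. The indicator factors as
$\one[S(x,y)=z]=f_x(y_1)g_x(y_2)$, with $f_x,g_x$ taking values in $\{0,1\}$.
Thus
\[
 \mu(x)=\E_{y\in T}f_x(y_1)g_x(y_2)\xi_y(x)
\]
satisfies $\E\mu(X)>2^{-2L}$. Regard $y\in T$ as an edge from $y_1$ to $y_2$, and
apply Lemma~\ref{lem:cycles} with $Q=2^N$ and $D=2^{\delta d}$. The distribution
it gives does not depend on $x$. By convexity and (i),
\[
 2^{-8jL}<\E\,\mu(X)^{4j}\le\E_{e_1,\dots,e_{4j}}\E_X\prod_i\xi_{e_i}(X)
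 \le2^{-aL}+b_j2^{-\delta d/2}.
\]
The last step uses (ii) and the mask property, since $4j\le a$. As $a\ge9j$ and
$d\ge C\ell$, this is a contradiction for large $C$.
\end{proof}

\begin{thm}\label{thm:third}
For every $\delta\in(0,1/2)$ there is a constant $C$ such that the following
holds. Let $\Ext_0:\bits n\times\bits{d_0}\to\bits m$ be an explicit
quantum-proof $(k,\eps)$-strong extractor with uniform seed, and let
\[
 d\ge C\bigl(d_0+\log(n/\eps)\bigr),\qquad k'=\max\{k,\ m+C\log(d/\eps)\}.
\]
Then there is an explicit quantum-proof $(k',2\eps)$-strong extractor
$\Ext:\bits n\times\bits d\to\bits m$ for seeds of min-entropy $(1/3+\delta)d$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:third}, applied with $\delta/2$, fixes $a$ and hence the
constant $C_2$ of Theorem~\ref{thm:generic}. Use its selector with
$\ell=\lceil C_2\log(d/\eps)\rceil$. Then $L\ge C_2\log d$, $2^{-L/C_2}\le\eps$
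and $L=O(\log(d/\eps))$. By taking $C$ large, we can make $d$ exceed any
constant multiple of $L+\log n+d_0$. So both results apply, and the seed needs
min-entropy at most $(1/3+\delta/2)d+\delta d/2$.
\end{proof}

\subsection{Seed of any constant entropy rate}

Let $q$ be odd, and call a subset of $[q]$ a \emph{majority} if it has exactly
$(q+1)/2$ elements. Each of $q$ voters names a subset of $[q]$, written as a
$q$-bit string. Define
\[
 \varphi(A_1,\dots,A_q)=
 \begin{cases}
 1&\text{if there is a majority $A$ with $A_i=A$ for all $i\in A$,}\\
 0&\text{otherwise.}
 \end{cases}
\]
A real function of $A_1,\dots,A_q$ has \emph{degree} at most $e$ if it is a sum
of functions which each depend on at most $e$ of the arguments.

\begin{lem}\label{lem:degree}
For every $\theta\in(0,1)$ there are an odd $q$ and a function $P$ of degree at
most $\theta q$ such that $|P-\varphi|\le2^{-5/\theta}$ everywhere.
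\end{lem}

\begin{proof}
Any two majorities intersect, so at most one of them witnesses $\varphi=1$.
Therefore
\[
 \varphi=\frac2{q+1}\sum_{i\in[q]}\ \sum_{\text{majorities }A\ni i}
 \one[A_i=A]\prod_{i'\in A}\one[A_{i'}=A].
\]
The AND of at most $q$ bits can be approximated everywhere within $1/3$ by a
polynomial of degree $O(\sqrt q)$~\cite{NS94}. Standard error reduction gives
error $\eta$ with degree $O(\sqrt q\log(1/\eta))$. Replace each product above by
such a polynomial. For each $i$ at most one factor $\one[A_i=A]$ is nonzero, so
the total error is at most $2\eta$. Take $\eta=2^{-1-5/\theta}$, and then $q$
large.
\end{proof}

We now let Raz's extractor cast the votes. Given $v\in\bits{N'}$, read from it
$q$ disjoint strings $r_1,\dots,r_q$ of length $t=\lfloor N'/q\rfloor$. With $R$
from Lemma~\ref{lem:raz}, of output length $q$, let
\[
 \Phi(x,v)=\varphi\bigl(R(x,r_1),\dots,R(x,r_q)\bigr),\qquad \nu=2^{-q(q+1)} .
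\]

\begin{lem}\label{lem:vote}
For every odd $q$ there is a constant $c$ such that the following holds if
$t\ge c\log n$. For every $(c\log t)$-source $X$, the strings $v$ which violate
$\nu\le\Pr[\Phi(X,v)=1]\le1-\nu$ have density at most $2^{-0.04N'}$.
\end{lem}

\begin{proof}
Given $r_1,\dots,r_{i-1}$, consider the events ``$R(X,r_{i'})=A$ for all
$i'\in J$'', where $J\subseteq[i-1]$ and $A\subseteq[q]$. Call voter $i$
\emph{bad} if $r_i$ is exceptional for $X$ conditioned on some such event of
probability at least $\nu$. For large $c$, Lemma~\ref{lem:raz} applies to all
these conditional distributions. So whatever the earlier strings are, at most
$4^q2^{0.7t}\le2^{0.8t}$ values of $r_i$ make voter $i$ bad. The strings $v$
with at least $(q+1)/2$ bad voters therefore have density at most
$2^q2^{-0.1tq}\le2^{-0.04N'}$.

For any other $v$ there is a majority $M$ with no bad voter. Fix
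$A\subseteq[q]$ and go through $M$ in increasing order. By induction, each voter
names $A$ with probability at least $2^{-q}-2^{-3q}\ge2^{-q-1}$, given that the
earlier ones did. So all voters in $M$ name $A$ with probability at least $\nu$.
For $A=M$ this event implies $\Phi=1$. For $A=\emptyset$ it implies $\Phi=0$,
because every majority meets $M$.
\end{proof}

\begin{prop}\label{prop:any}
For every $\delta\in(0,1)$ there are constants $a,C$ such that, whenever
$\ell\ge\log d$ and $d\ge C\ell\log n$, there is an explicit
$(a,2^{\delta d})$-selector with $\ell\le L\le C\ell$.
\end{prop}

\begin{proof}
Split $y$ into blocks $y_1,\dots,y_\ell$ of length $N=\lfloor d/\ell\rfloor$,
leaving fewer than $\ell$ bits unused. Take $\Gamma_1,\dots,\Gamma_u$ from
Lemma~\ref{lem:cond} with $\alpha=\delta/4$ and $\gamma=0.04$. Then put
$\theta=\delta/(8u)$, and take $q$ and $P$ from Lemma~\ref{lem:degree}. This
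order of choices is possible because the number $0.04$ in Lemma~\ref{lem:vote}
does not depend on $q$. Define
\[
 S_i(x,y)=\bigl(\Phi(x,\Gamma_j(y_i))\bigr)_{j\in[u]},\qquad
 S=(S_1,\dots,S_\ell),
\]
so that $S$ consists of $L=u\ell$ votes. We choose $a$ large in terms of the
constants so far, and finally $C$. In particular $t$ is at least $q$, and is
large enough for Lemma~\ref{lem:vote}. Let $X$ be an $aL$-source.

\emph{Property (S1).} Take $a\ge4u/(\delta\nu)$. If $y$ violates (S1), then some
$z=(z_1,\dots,z_\ell)$ has
\begin{equation}\label{eq:heavy}
 \Pr[S(X,y)=z]>2^{-\delta\nu\ell/4}.
\end{equation}
Let $X_i$ be $X$ conditioned on $S_{i'}(X,y)=z_{i'}$ for all $i'<i$. Its
distribution is determined by $z$ and $y_1,\dots,y_{i-1}$. It is an
$(aL-\ell)$-source and $\log t\le\ell$, so Lemma~\ref{lem:vote} applies to it.
Together with Lemma~\ref{lem:cond}, this gives a set $W_i$ of at most
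$2^{\delta N/4}$ strings, depending only on $X_i$, such that
\[
 y_i\notin W_i\quad\Longrightarrow\quad\Pr[S_i(X_i,y)=z_i]\le1-\nu\le2^{-\nu}.
\]
By~\eqref{eq:heavy}, at most $\delta\ell/4$ indices have $y_i\notin W_i$. We can
specify $y$ by giving $z$, the set of these indices, the blocks
$y_1,\dots,y_\ell$ in order, and the unused bits. So the number of violating
seeds is at most
\[
 2^L\cdot2^\ell\cdot2^{N\delta\ell/4}\cdot2^{\ell\delta N/4}\cdot2^\ell
 \le2^{\delta d/2+3L}\le2^{\delta d}.
\]

\emph{Property (S2).} Let $\mathcal F$ be the family of all functions
\[
 x\mapsto\one[R(x,r_1)=A_1,\dots,R(x,r_e)=A_e],\qquad0\le e\le2\theta qL,
\]
with arbitrary $r_i\in\bits t$ and $A_i\subseteq[q]$. It does not depend on $y$.
Since $q\le t$ and $tqL\le Nu\ell\le ud$,
\[
 |\mathcal F|\le2\cdot2^{(t+q)2\theta qL}\le2\cdot2^{4\theta ud}=2^{\delta d/2+1}.
\]

We claim that for all $y$ and $z$, the function $x\mapsto\one[S(x,y)=z]$ is
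everywhere within $2^{-3L}$ of a linear combination of members of $\mathcal F$,
whose coefficients have absolute sum at most $\Lambda^L$. Here $\Lambda\ge1$ is
a constant which depends only on $q$ and $P$.

Indeed, the indicator is a product of $L$ factors, one for each vote, and each
equal to $\varphi$ or $1-\varphi$. Write the $g$-th factor as $P_g+D_g$, where
$P_g$ is $P$ or $1-P$. Then $|P_g|\le2$ and $|D_g|\le2^{-5/\theta}$. In the
expansion
\[
 \prod_{g\in[L]}(P_g+D_g)=\sum_{I\subseteq[L]}\ \prod_{g\in I}D_g\prod_{g\notin I}P_g ,
\]
the terms with $|I|>\theta L$ contribute at most
$2^L\cdot2^L\cdot2^{-5L}=2^{-3L}$. In the other terms, expand each $P_g$ into
indicators which fix at most $\theta q$ voters, and each $D_g$ into indicators
which fix all $q$ voters. The coefficients of each such expansion have constant
absolute sum. Every resulting product fixes at most
$\theta qL+q\theta L$ voters, so it belongs to $\mathcal F$. This proves the
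claim.

Let $\zeta=(8\Lambda)^{-L}$, and take $a$ so large that
$2^{-aL}\le\zeta^2/2$. Let $\xi$ be an $(a,2^{-aL})$-mask and
$f\in\mathcal F$. Suppose that $|\E f(X)\xi_y(X)|>\zeta$ for all $y$ in a
nonempty set $T$. After negating some $\xi_y$, the Cauchy--Schwarz inequality
gives
\[
 \zeta^2<\E_X\bigl(\E_{y\in T}\,\xi_y(X)\bigr)^2\le1/|T|+2^{-aL},
\]
so $|T|\le2/\zeta^2$. Hence all but
$2|\mathcal F|/\zeta^2=2^{\delta d/2+O(L)}\le2^{\delta d}$ seeds $y$ have
$|\E f(X)\xi_y(X)|\le\zeta$ for every $f\in\mathcal F$. For these seeds the claim
gives
\[
 \bigl|\E\bigl[\one[S(X,y)=z]\,\xi_y(X)\bigr]\bigr|
 \le2^{-3L}+\Lambda^L\zeta\le2^{-2L}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:any}
For every $\delta\in(0,1)$ there is a constant $C$ such that the following
holds. Let $\Ext_0:\bits n\times\bits{d_0}\to\bits m$ be an explicit
quantum-proof $(k,\eps)$-strong extractor with uniform seed, and let
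\[
 d\ge C\bigl(d_0+\log n\cdot\log(\eps^{-1}\log n)\bigr),\qquad
 k'=\max\{k,\ m+C\log(d/\eps)\}.
\]
Then there is an explicit quantum-proof $(k',2\eps)$-strong extractor
$\Ext:\bits n\times\bits d\to\bits m$ for seeds of min-entropy $\delta d$.
\end{thm}

\begin{proof}
Use Proposition~\ref{prop:any} with $\delta/2$ and
$\ell=\lceil C_2\log(d/\eps)\rceil$. We have
$\log(d/\eps)=\log(d/\log n)+\log(\eps^{-1}\log n)$. By taking $C$ large, we can
make $d/\log n$ exceed any constant multiple of both terms. So $d$ exceeds any
desired constant multiple of $d_0+\ell\log n$. The rest follows from
Theorem~\ref{thm:generic}, as in the proof of Theorem~\ref{thm:third}.
\end{proof}

\subsection{The resulting extractors}

By~\cite[Corollary~5.4]{DPVR12} there is an explicit quantum-proof
$(m+4\log(1/\eps)+O(1),\eps)$-strong extractor with a uniform seed of length
$O(\log^2(n/\eps)\log m)$. This length dominates the additional term in
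Theorem~\ref{thm:any}, so we get the following.

\begin{cor}\label{cor:all}
For every constant $\delta>0$, all $2\le m\le n$ and all $\eps$, there is an
explicit quantum-proof $(m+O(\log(1/\eps)+\log\log n),\eps)$-strong extractor
with output length $m$, for seeds of length $d=O(\log^2(n/\eps)\log m)$ and
min-entropy $\delta d$.
\end{cor}

\begin{cor}\label{cor:log}
Fix constants $\delta\in(0,1/2)$ and $0<\gamma<\alpha<1$, and let $n$ be large.
In each of the following cases there is an explicit $(k,\eps)$-strong extractor
with output length $m$, for seeds of length $d=O(\log(n/\eps))$ and min-entropy
$(1/3+\delta)d$.
\begin{enumerate}
\item Quantum side information, with $k=n^\alpha$,
 $m=\Omega(n^{\alpha-\gamma})$ and inverse polynomial $\eps$.
\item Quantum side information, with $k=\alpha n$, $m\ge(\alpha-\gamma)n$ and
 $\eps\ge2^{-cn}$, for some constant $c>0$.
\item Classical side information, with any $k\ge C\log(n/\eps)$ and
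 $m\ge(1-\gamma)k$, for some constant $C$.
\end{enumerate}
\end{cor}

\begin{proof}
Extractors with these parameters and a uniform seed of length $O(\log(n/\eps))$
are given by~\cite[Corollary~5.6]{DPVR12}, by Cheng and
Wu~\cite[Theorem~1.8 and Corollary~5.4]{CW26}, and by~\cite{GUV09},
respectively. In the last case, classical side information costs
$\log(1/\eps)$ bits of entropy and a factor of two in the error~\cite{KT08}.
Apply Theorem~\ref{thm:third}, together with Remark~\ref{rem:classical} in the
last case.
\end{proof}

\section{Outlook}\label{sec:outlook}

The main question left open is whether seeds of length $O(\log(n/\eps))$ can
have any constant rate. Each of our selectors stops short for a simple reason.
The first needs the set of bad seeds to contain cycles, and a set of $2^{d/3}$
edges may be a matching. The second holds $\Omega(\log(1/\eps))$ votes, and
each uses $\Omega(\log n)$ bits of the seed.

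The constants in Theorem~\ref{thm:any} are very large, mainly because a vote is
only guaranteed to succeed with probability $2^{-q(q+1)}$. A function of low
approximate degree with a better guarantee would be needed for practical use.
It might also allow the rate of the seed to decrease quickly with its length.

Finally, we have assumed throughout that the seed is independent of the input
and of the side information about it. We have not studied how much dependence
the construction tolerates.

\appendix

\section{Technical lemmas}

\subsection{Extracting with one good seed among several}\label{app:merge}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $b$ be an integer constant, and set
\[
 w_j=2^{u-j}bw,\qquad W=\sum_{j\in[u]}w_j,\qquad
 t_j=10^j\lceil c_0(w_1+\log n)\rceil ,
\]
where $t_j$ is defined for $j\in[u+1]$. Then
\[
 \sum_{i>j}w_i=w_j-bw,\qquad\sum_{i<j}t_i\le t_j/9,\qquad W\le t_j/50 .
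\]
Since $w\ge\log\log n$, we have $\log t_{u+1}=O(u+\log b+w)$. So we can choose
$b$, depending only on $u$, such that $(b-4)w\ge c_0(w+\log t_{u+1})$.

Let $\sigma=2t_{u+1}$. From $s_j$ read two disjoint strings, $v_j$ of length
$t_j$ and $r_j$ of length $t_{u+1}$. With the appropriate instances of
Lemma~\ref{lem:raz}, define
\[
 h_j=R(x,v_j)\in\bits{w_j},\qquad
 H(x,s_1,\dots,s_u)=\bigoplus_{j\in[u]}R(h_j,r_j)\in\bits w .
\]
Let $X$ have min-entropy at least $2W+c_0(w_1+\log\sigma)$, which is $O(w)$. Fix
$j$. We define $B_j$ in two steps.

For given $v_1,\dots,v_{j-1}$, call a value of $h_{<j}$ \emph{typical} if it has
probability at least $2^{-2W}$. Call $v_j$ \emph{bad} if, for some
$v_1,\dots,v_{j-1}$, it is exceptional for $X$ conditioned on some typical value
of $h_{<j}$. At most $2^{t_j/9+W+0.7t_j}\le2^{0.85t_j}$ strings are bad. Their
density is at most $2^{-w-1}$.

Now take any $v_1,\dots,v_u$ with $v_j$ not bad. Given a typical value of
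$h_{<j}$, each value of $h_j$ has probability at most $2^{1-w_j}$. Call a value
of the pair $(h_{<j},h_{>j})$ typical if its first part is typical, and its
second part has conditional probability at least $2^{-(w_j-bw)-3w}$. The other
values have total probability at most $2^{-W}+2^{-3w}$. Given a typical value of
the pair, $h_j$ is a $(b-4)w$-source, so Lemma~\ref{lem:raz} applies to it. Call
$r_j$ \emph{bad} if it is exceptional for one of these sources, for some such
$v_1,\dots,v_u$. By the same count as before, the bad $r_j$ have density at most
$2^{-w-1}$.

Let $B_j$ consist of the strings $s_j$ in which $v_j$ or $r_j$ is bad. Suppose
$s_j\notin B_j$, let the other $s_i$ be arbitrary, and condition on a typical
value of $(h_{<j},h_{>j})$. Then all terms of $H$ but the $j$-th are constant,
and the $j$-th is $2^{-2w-1}$-close to uniform. So the distance of $H$ from
uniform is at most $2^{-W}+2^{-3w}+2^{-2w-1}\le2^{-w}$.
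\end{proof}

\subsection{Short cycles in bipartite graphs}\label{app:cycles}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Let $\pi_1$ and $\pi_2$ be the distributions of the left and right ends of a
uniform edge. Draw $v_0$ from $\pi_1$, and take $2j$ steps of the simple random
walk. Let $e_1,\dots,e_{2j}$ be its edges and $v_0,\dots,v_{2j}$ its vertices.
Each $v_i$ has distribution $\pi_1$ or $\pi_2$. Let $e_{2j+1},\dots,e_{4j}$ be
a second such walk, drawn independently conditioned on having the same
endpoints $(v_0,v_{2j})$.

(i) Define $M:L^2(\pi_2)\to L^2(\pi_1)$ by
$(Mg)(v)=\E[\xi(y)g(y_2)\mid y_1=v]$. The average to be bounded is
$\mu=\langle f,Mg\rangle$. Since $\|g\|\le1$, we have
$\mu^2\le\langle f,MM^*f\rangle$. Since $\|f\|\le1$, Jensen's inequality in an
eigenbasis of $MM^*$ gives
\[
 \mu^{2j}\le\langle f,(MM^*)^jf\rangle
 =\E\Bigl[f(v_0)f(v_{2j})\prod_{i\le2j}\xi(e_i)\Bigr].
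\]
By the Cauchy--Schwarz inequality,
\[
 \mu^{4j}\le\E\Bigl[\E\Bigl[\prod_{i\le2j}\xi(e_i)\Bigm|v_0,v_{2j}\Bigr]^2\Bigr]
 =\E\prod_{i\le4j}\xi(e_i).
\]

(ii) We first exclude three events which concern the first walk.
\begin{itemize}
\item Some $v_i$ has degree below $\sqrt D$. For each $i$ this has probability
 at most $Q\sqrt D/|T|\le D^{-1/2}$.
\item The pair $(v_0,v_{2j})$ takes a value of probability below
 $Q^{-2}D^{-1/2}$. This has probability at most $D^{-1/2}$.
\item Some edge is repeated. Step $i$ repeats an earlier edge with probability
 at most $2j\,\E[1/\deg v_{i-1}]\le2jQ/|T|\le2j/D$.
\end{itemize}
Suppose that none of them occurs. The first walk then has $2j$ distinct edges.
If every edge is to occur an even number of times, the second walk must be a
reordering of the first. Such a walk visits only vertices of degree at least
$\sqrt D$, so its unconditional probability is at most $D^{-j}$. Its probability
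given the endpoints is thus at most $D^{-j}Q^2D^{1/2}\le D^{-1/2}$. There are at
most $(2j)!$ reorderings, so we may take $b_j=(2j+2)+4j^2+(2j)!$.
\end{proof}

\begin{thebibliography}{GKKRW07}
\small

\bibitem[ABK16]{ABK16} S.~Aaronson, S.~Ben-David and R.~Kothari. Separations in
query complexity using cheat sheets. STOC 2016.

\bibitem[AGHP92]{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures \& Algorithms} 3, 1992.

\bibitem[APS16]{APS16} R.~Arnon-Friedman, C.~Portmann and V.~B.~Scholz.
Quantum-proof multi-source randomness extractors in the Markov model. TQC 2016.

\bibitem[BCDT19]{BCDT19} A.~Ben-Aroya, G.~Cohen, D.~Doron and A.~Ta-Shma.
Two-source condensers with low error and small entropy gap via
entropy-resilient functions. RANDOM 2019.

\bibitem[BDT20]{BDT20} A.~Ben-Aroya, D.~Doron and A.~Ta-Shma. Near-optimal
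erasure list-decodable codes. CCC 2020.

\bibitem[BKSSW10]{BKSSW10} B.~Barak, G.~Kindler, R.~Shaltiel, B.~Sudakov and
A.~Wigderson. Simulating independence: new constructions of condensers, Ramsey
graphs, dispersers, and extractors. \emph{J.~ACM} 57, 2010.

\bibitem[Bou05]{Bou05} J.~Bourgain. More on the sum-product phenomenon in prime
fields and its applications. \emph{Int.\ J.\ Number Theory} 1, 2005.

\bibitem[CLW14]{CLW14} K.-M.~Chung, X.~Li and X.~Wu. Multi-source randomness
extractors against quantum side information, and their applications.
arXiv:1411.2315.

\bibitem[Coh16]{Coh16} G.~Cohen. Local correlation breakers and applications to
three-source extractors and mergers. \emph{SIAM J.~Comput.} 45, 2016.

\bibitem[CW26]{CW26} K.~Cheng and R.~Wu. Matrix samplers and quantum-proof
extractors: their correspondence and almost-optimal constructions.
arXiv:2610.37122.

\bibitem[CZ19]{CZ19} E.~Chattopadhyay and D.~Zuckerman. Explicit two-source
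extractors and resilient functions. \emph{Ann.\ of Math.} 189, 2019.

\bibitem[DG26]{DG26} D.~Doron and J.~Goodman. Low-error extractors.
arXiv:2612.49346.

\bibitem[DPVR12]{DPVR12} A.~De, C.~Portmann, T.~Vidick and R.~Renner.
Trevisan's extractor in the presence of quantum side information.
\emph{SIAM J.~Comput.} 41, 2012. arXiv:0912.5514.

\bibitem[GKKRW07]{GKKRW07} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and
R.~de~Wolf. Exponential separations for one-way quantum communication
complexity, with applications to cryptography. STOC 2007.

\bibitem[GUV09]{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced
expanders and randomness extractors from Parvaresh--Vardy codes.
\emph{J.~ACM} 56, 2009.

\bibitem[KPI25]{KPI25} O.~Korten, T.~Pitassi and R.~Impagliazzo. Stronger cell
probe lower bounds via local PRGs. FOCS 2025.

\bibitem[KRS09]{KRS09} R.~K\"onig, R.~Renner and C.~Schaffner. The operational
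meaning of min- and max-entropy. \emph{IEEE Trans.\ Inf.\ Theory} 55, 2009.

\bibitem[KT08]{KT08} R.~K\"onig and B.~Terhal. The bounded-storage model in the
presence of a quantum adversary. \emph{IEEE Trans.\ Inf.\ Theory} 54, 2008.

\bibitem[Li23]{Li23} X.~Li. Two source extractors for asymptotically optimal
entropy, and (many) more. FOCS 2023.

\bibitem[Li26]{Li26} X.~Li. Asymptotically optimal two source extractors for
arbitrary constant entropy rate. arXiv:2611.32086.

\bibitem[NN93]{NN93} J.~Naor and M.~Naor. Small-bias probability spaces:
efficient constructions and applications. \emph{SIAM J.~Comput.} 22, 1993.

\bibitem[NS94]{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean
functions as real polynomials. \emph{Computational Complexity} 4, 1994.

\bibitem[Raz05]{Raz05} R.~Raz. Extractors with weak random seeds. STOC 2005.

\bibitem[RT00]{RT00} J.~Radhakrishnan and A.~Ta-Shma. Bounds for dispersers,
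extractors, and depth-two superconcentrators. \emph{SIAM J.~Discrete Math.} 13,
2000.

\bibitem[Sha08]{Sha08} R.~Shaltiel. How to get more mileage from randomness
extractors. \emph{Random Structures \& Algorithms} 33, 2008.

\bibitem[She12]{She12} A.~A.~Sherstov. Strong direct product theorems for
quantum communication and query complexity. \emph{SIAM J.~Comput.} 41, 2012.

\bibitem[Tre01]{Tre01} L.~Trevisan. Extractors and pseudorandom generators.
\emph{J.~ACM} 48, 2001.

\bibitem[Zuc97]{Zuc97} D.~Zuckerman. Randomness-optimal oblivious sampling.
\emph{Random Structures \& Algorithms} 11, 1997.

\bibitem[Zuc07]{Zuc07} D.~Zuckerman. Linear degree extractors and the
inapproximability of Max Clique and Chromatic Number.
\emph{Theory of Computing} 3, 2007.

\end{thebibliography}
\end{document}
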